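# SCOUT: Optimal Safe Data Collection for Policy Evaluation in Tree MDPs of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data collection for evaluating a target policy when the behavior policies must cumulatively retain a $1-\alpha$ fraction of a baseline's constraint value. Existing adaptive methods approach a variance-aware oracle only once the budget exceeds the number of state-action pairs, which in a tree MDP is exponential in the depth $L$. We remove this requirement. Suppose that the constraint means are known and that some safe oracle reaches accuracy $\varepsilon$ with $n$ episodes in a deterministic tree. Then our algorithm SCOUT, which does not know the variances, safely reaches accuracy $O(\varepsilon)$ with $O(n\min\{L,\log\log(nL)\})$ episodes, whatever the numbers of states and actions. We prove a matching lower bound. The guarantee extends to stochastic trees with a factor polynomial in the inverse probability of reaching a state. Such a factor is necessary, as is a factor $L$ in DAGs. Finally, if the constraint means must also be learned and the baseline is the safest policy, the overhead is $\alpha^{-2/5}$ up to logarithms, and this exponent is tight.

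## 1. Introduction

Before a policy is deployed, its value is usually estimated in a limited trial. The behavior policy used in the trial determines both the accuracy of the estimate and the harm done while obtaining it. An efficient trial returns often to actions with noisy rewards, while a safe trial stays close to a trusted baseline.

Mukherjee et al. (2024) formalized this problem for tree MDPs and proposed SaVeR, which estimates every reward variance and tracks the allocation of an oracle. Their guarantee needs a budget of order at least $(LSA^2)^2$, for $S$ states and $A$ actions. Earlier guarantees for bandits and trees also need a budget larger than the model (Carpentier and Munos, 2011, 2012; Mukherjee et al., 2022). But a tree has $S\ge A^{L-1}$. Even at moderate depth, most states will never be visited and most variances will never be seen. On-policy Monte Carlo does not depend on $S$, but it can be arbitrarily less efficient than the oracle. This leads to two questions.

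> *1) Can an agnostic algorithm compete with the best safe oracle at every budget, including budgets far below the number of states?*
>
> *2) How many extra episodes does it cost not to know the variances, or not to know which actions are safe?*

We answer both for deterministic trees, which include bandits and sequence generation. We assume no features or smoothness. Our contributions are the following.

**(1)** We give an algorithm whose sample complexity is within $O(\min\{L,\log\log(nL)\})$ of that of *every* safe oracle on a deterministic tree (Theorem 2). The oracle may use any adaptive sampling rule and any estimator. For bandits the factor is constant, for any number of arms.

**(2)** We show that this factor is optimal (Theorem 1). We also show that both determinism and the tree structure are needed for so small a factor (Proposition 1).

**(3)** When constraint values are observed with unit noise and the baseline is the safest policy, we show that the optimal factor is $\widetilde\Theta(\alpha^{-2/5})$ (Theorem 3).

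Appendix A.1 discusses further related work.

## 2. Preliminaries

A *tree MDP* is a finite MDP of depth $L$ with one starting state $s_1$, in which every other state has a unique preceding state-action pair. As in Mukherjee et al. (2024), the transition probabilities are known. Let $\rho>0$ be the minimum, over states, of the probability of reaching the state by playing the actions that lead to it. Deterministic trees have $\rho=1$.

We call a state-action pair an *edge*. We write $f\preceq e$ if $f$ lies on the path to $e$, including $f=e$. The *children* of $e$ are the edges that can directly follow it. A trajectory $\omega=(e_1,\dots,e_L)$ is identified with its last edge, a *leaf*.

Edge $e$ yields a reward $\mathcal N(\mu(e),\sigma^2(e))$ and a Gaussian constraint value with mean $\mu^c(e)\ge0$, all independently. A discount factor can be absorbed into these parameters. Let $d(e)$ be the probability that the target policy $\pi$ plays $e$. We want to estimate $V^\pi=\sum_e d(e)\mu(e)$. The variances are arbitrary, and the means belong to

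$$\Theta=\Big\{\mu:\ \mathbb E_\pi\Big(\sum_{\ell=1}^L|\mu(e_\ell)|\Big)^2\le1\Big\}.$$

Bounded means satisfy this after rescaling.

Before episode $k$, an algorithm chooses a behavior policy $\mathbf b^k$ using the earlier episodes. Let $V_c^{\mathbf b}$ be the expected total constraint value of $\mathbf b$. The deterministic baseline $\pi_0$ has known value $V_0=V_c^{\pi_0}>0$. For a risk parameter $\alpha\in(0,1]$, the safety constraint is

$$\sum_{k'\le k}V_c^{\mathbf b^{k'}}\ge(1-\alpha)kV_0\qquad\text{for all }k.\tag{1}$$

**Definition (Oracle complexity).** An *oracle* is any algorithm that is told everything except $\mu$. Let $N^*(\varepsilon)$ be the least number of episodes with which some oracle, for every $\mu\in\Theta$, with probability at least $0.9$, both satisfies (1) and estimates $V^\pi$ to within $\varepsilon$.

All budgets count episodes. The constraint means are known until Section 5. The symbol $\lesssim$ hides absolute constants, and a fraction with numerator zero is zero.

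## 3. Intractability and Lower Bounds

### 3.1 Safety as a Price

Let $V_c^*(s)$ be the largest constraint value attainable from state $s$. A policy that attains it from every state is called *safest*. For $e=(s,a)$ with next state $s'$, put

$$\mathrm{gap}(e)=V_c^*(s)-\mu^c(e)-\mathbb E V_c^*(s')\ge0,\qquad p(e)=1+\frac{\sum_{f\preceq e}\mathrm{gap}(f)}{V_c^*(s_1)-(1-\alpha)V_0}.$$

We call $p(e)$ the *price* of $e$. It is nondecreasing along trajectories. Since $V_c^{\mathbf b}=V_c^*(s_1)-\mathbb E_{\mathbf b}\sum_\ell\mathrm{gap}(e_\ell)$, constraint (1) is equivalent to

$$\sum_{k'\le k}\mathbb E_{\mathbf b^{k'}}\,p(\omega)\le2k\qquad\text{for all }k.\tag{2}$$

To *run* an edge $e$, we head for $e$ and switch to a safest policy once $e$ has been played or can no longer be reached. We repeat until an episode plays $e$, and we record that episode's rewards on all $f\preceq e$.

Preceding each attempt by $\lfloor p(e)\rfloor$ episodes of a safest policy preserves (2). Hence runs of total price at most $P$ can be executed safely in at most $2P/\rho$ expected episodes.

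### 3.2 What a Safe Oracle Must Sample

A *flow* is a function $x\ge0$ on edges whose value at each non-leaf equals the sum of its values at the children. Given $x$, define $D(e)=\sum_{f\preceq e}\sigma^2(f)d(f)/x(f)\in[0,\infty]$.

**Lemma 1.** If $N^*(\varepsilon)\le n$, then some flow $x$ satisfies:

- (a) $\sum_\omega p(\omega)x(\omega)\le2n$;
- (b) $\mathbb E_\pi\min\{1,D(\omega)\}\le4\varepsilon^2$;
- (c) $x(B)\ge0.8$ for every set $B$ of leaves with $d(B)>4\varepsilon^2$.

Our upper bounds use the oracle only through this flow.

### 3.3 Intractable MDPs and the Lower Bound

Fix $C_0\ge1$. An algorithm *solves* a family of instances if its error is at most $C_0\varepsilon$ with probability at least $3/4$, for every member and every $\mu\in\Theta$. Constants in lower bounds may depend on $C_0$.

In the next two results, the members of a family differ only in their variances, the constraint is vacuous, and every member has $N^*(\varepsilon)\le62/\varepsilon^2$.

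**Proposition 1.**

1. For every integer $q\ge2$ and $\varepsilon\le1/(4C_0\sqrt q)$, some family of depth-two trees with $\rho=q^{-2}$ takes $\Omega(\rho^{-1/2}\varepsilon^{-2})$ episodes to solve.
2. For every even $L$ and $\varepsilon\le1/(C_0L)$, some family of deterministic DAG MDPs of depth $L$, in which paths may merge, takes $\Omega(L\varepsilon^{-2})$ episodes to solve.

With $q$ of order $\varepsilon^{-2}$, the first part shows that an agnostic algorithm can need the square of the oracle's budget. In deterministic trees the loss is much smaller, but still unbounded.

**Theorem 1 (Lower Bound).** For every $L$ and all sufficiently small $\varepsilon$, some family of deterministic trees of depth $L$ takes

$$\Omega\big(\varepsilon^{-2}\min\{L,\log\log(1/\varepsilon)\}\big)$$

episodes to solve.

**Proof (Overview).** Below each first action we hide a path of $h$ noisy edges. The oracle learns about all $h$ in one episode. The branching grows doubly exponentially, so an agnostic learner exhausts the useful information in one noisy edge before it finds the next. Appendix B contains the proofs for this section. ∎

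## 4. Agnostic Algorithm for Safe Policy Evaluation

SCOUT takes $\varepsilon$ and $n$ as inputs. Given a budget, one uses the largest $n$ that Theorem 2 allows. The algorithm first builds sparse random weights $W$ with mean $d/\varepsilon^2$, which we call a *sketch*. It then estimates $\varepsilon^2\langle W,\mu\rangle$.

Define the rescaled noise $\nu(e)=\varepsilon\sigma(e)\sqrt{n/p(e)}$. An edge is in *tier* $j$ if $2^j\le p(e)<2^{j+1}$. For weights $W\ge0$, let

$$M_W(e)=\Big(W(e)^2\nu(e)^2+\Big(\sum_fM_W(f)\Big)^2\Big)^{1/2},\qquad\|W\|=\sum_yp(y)M_W(y).$$

Here $f$ ranges over the children of $e$ in the same tier, and $y$ over the edges with no parent in their own tier. A list $F$ of edges *covers* $W$ if every edge of positive weight is $\preceq$ a member of $F$. We write $p(F)$ for its total price.

**Lemma 2 (Allocation).** Suppose we are given $W$, a cover $F$, a number $t>0$, and numbers $\hat p(e)\in[p(e),\lambda p(e)]$ on the support of $W$. Runs of expected total price at most $4p(F)+4t\|W\|$ then give an unbiased estimate of $\varepsilon^2\langle W,\mu\rangle$ with variance at most $8\sqrt\lambda\,\varepsilon^2\|W\|/(tn)$. No knowledge of $\sigma$ is needed.

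It remains to find a sketch of small norm. The main tool is the next lemma, whose cost depends on neither the depth nor the branching.

**Lemma 3 (Scouting).** Consider a random path from the root $o$ of a finite tree, which may stop at any node. Nodes have weights $\nu\ge0$, with $\sum\nu^2\le R^2$ on every path and $R\ge2$. Define $M(y)^2=\nu(y)^2+(\mathbb E[M(\text{next node})\mid y])^2$, with $M=0$ after stopping. A *rollout* draws a continuation from a node already seen and reveals its weights.

For an absolute constant $C_1$, an expected $R^{C_1}$ rollouts suffice to produce weights $w\ge0$, supported on one path, such that:

- (i) $\mathbb Ew(y)$ is the probability that the random path visits $y$;
- (ii) $\mathbb E\big(\sum_yw(y)^2\nu(y)^2\big)^{1/2}\lesssim M(o)+1$;
- (iii) $\mathbb E\langle w,|\mu|\rangle^2\lesssim\mathbb E\big(\sum_{y\in\text{path}}|\mu(y)|\big)^2$ for every $\mu$.

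Call a leaf *heavy* if $d(\omega)>4\varepsilon^2$, and *light* otherwise. Let $u(e)$ be $\varepsilon^{-2}$ times the probability that $\pi$ plays $e$ and ends in a light leaf. Put

$$W^{\rm H}=d/\varepsilon^2-u,\qquad\kappa=\min\{L,\ln\ln(16nL)\}.$$

**Algorithm 1 (SCOUT).**

1. Set $m=\lfloor10^{-3}\varepsilon^{-2}\rfloor$. If $m=0$, output $0$.
2. Draw $\omega_1,\dots,\omega_m$ from $\pi$ in the known model. This uses no episodes.
3. Let $w_i$ be the indicator of the edges of $\omega_i$ if $\omega_i$ is light, and $0$ otherwise.
4. If $\kappa<L$, replace the noisy stretches of each $w_i$ by outputs of Lemma 3, as specified in Appendix C, Step 4.
5. Apply Lemma 2 to $W=W^{\rm H}+(m\varepsilon^2)^{-1}\sum_iw_i$ with $t=\sqrt\kappa$, and output the estimate. If the budget runs out, output $0$.

**Theorem 2.** There is an absolute constant $C$ such that the following holds in every tree MDP. With a budget of $C\rho^{-1}n\kappa$ episodes, SCOUT always satisfies (1). If $N^*(\varepsilon)\le n$, then for every $\mu\in\Theta$ its error is at most $C\varepsilon$ with probability at least $3/4$.

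**Discussion:** For deterministic trees with $L\le n$, Theorems 1 and 2 show that the worst-case cost of not knowing the variances is a factor

$$\Theta(\min\{L,\log\log n\}).$$

Neither $S$ nor $A$ appears, even inside a logarithm. The median of $O(\log(1/\delta))$ executions has failure probability $\delta$. Taking $\delta=\varepsilon^2$ and clipping to $[-1,1]$ gives MSE $O(\varepsilon^2)$.

For example, take a uniform target over safe arms, of which an unknown fraction $f$ has $\sigma=1/f$ and the rest are noiseless. On-policy Monte Carlo needs order $1/(f\varepsilon^2)$ pulls, and variance tracking needs a pull of every arm. SCOUT needs $O(\varepsilon^{-2})$ pulls.

**Proof (Overview).** Without line 4, the sketch has norm $O(n\sqrt{\log n})$. The loss arises because the oracle can serve many noise scales with one trajectory. However, a prefix that has accumulated rescaled noise $z$ deserves about $z$ replays anyway. We can afford to spend as many runs exploring below it. By Lemma 3, this finds a nearly optimal continuation for all scales from $z$ to $z^{1+c}$. Only $O(\log\log n)$ such ranges matter. The full proof is in Appendix C. ∎

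We can also compare with the usual asymptotic oracle. Let $\mathcal V^*$ be the minimum of $\sum_ed(e)^2\sigma^2(e)/d^{\mathbf b}(e)$ over policies with $V_c^{\mathbf b}\ge(1-\alpha)V_0$, where $d^{\mathbf b}$ is the occupancy of $\mathbf b$. Without the constraint, this is the quantity $M^2(s_1)$ of Mukherjee et al. (2022, 2024). Let $\bar p=\mathbb E_\pi p(\omega)\le1+1/\alpha$.

**Corollary 1.** The accuracy guarantee of Theorem 2 holds whenever $n\ge(\mathcal V^*+\bar p)/\varepsilon^2$.

*Proof.* For a minimizing $\mathbf b$, the flow $x=(\mathcal V^*d^{\mathbf b}+d)/\varepsilon^2$ satisfies (a)–(c) of Lemma 1. ∎

## 5. Extension to Unknown Constraint Values

We now hide $\mu^c$ from the algorithm, but not from the oracle. We assume that the tree is deterministic and that $\pi_0$ is a safest policy. The second assumption stops the oracle from financing its exploration with one very safe trajectory hidden among arbitrarily many others.

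Let $\tau^2$ be a known bound on the variance of the total constraint value of any trajectory, and put $r=\tau/(\alpha V_0)$.

**Theorem 3.**

1. There is an algorithm that knows neither $\sigma$ nor $\mu^c$, uses
$$\widetilde O\big(n(1+r^{2/5})+r^2+1/\alpha\big)$$
episodes, and satisfies (1) with probability at least $1-\delta$. If $N^*(\varepsilon)\le n$ and $\mu\in\Theta$, its error is $O(\varepsilon)$ with probability at least $3/4$. The hidden factors are polylogarithmic in $n,L,r,1/\alpha$ and $1/\delta$.
2. For $\alpha\le1/3$ and $\varepsilon\le1/(4C_0)$, there is a family of bandits with $\tau=V_0=1$, known variances, and $N^*(\varepsilon)=O(r^{2/5}\varepsilon^{-2})$. Any algorithm that solves it and satisfies (1) with probability at least $1-\alpha$ needs $\Omega(r^{4/5}\varepsilon^{-2})$ episodes.

**Discussion:** For small $\varepsilon$ the two parts match up to logarithms. The lower bound applies even to algorithms that know all the variances, such as the safe oracle of Mukherjee et al. (2024).

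**Proof (Overview).** Learning a price to within $\lambda$ takes about $(r/\lambda)^2$ runs. By Lemma 2, the remaining uncertainty costs only a factor $\sqrt\lambda$. These balance at $\lambda=r^{4/5}$. See Appendix D. ∎

## 6. Conclusions

In a deterministic tree, nearly optimal safe data collection does not require exploring the tree. Unknown variances cost a doubly logarithmic factor, and unknown constraint means cost a factor $\widetilde\Theta(r^{2/5})$.

Our constants are large. The results also use Gaussian noise, whose scale can be estimated from a few samples, and instance optimality is relative to the class $\Theta$. We leave open the correct power of $\rho$ between $\rho^{-1/2}$ and $\rho^{-1}$, and a matching upper bound for DAGs.

## A. Appendix

### A.1 Related Works

Our setting comes from Mukherjee et al. (2024), whose constraint follows Wu et al. (2016). The recursion $M_W$ is a weighted form of the tree recursion of Mukherjee et al. (2022). Adaptive allocation with unknown variances is analyzed by Carpentier and Munos (2011, 2012), and through competitive ratios by Zhao (2023). These analyses sample every arm or edge. Hanna et al. (2017), Wan et al. (2022), Zhu and Kveton (2022) and Chen et al. (2025) design behavior policies for particular estimators, the last three under safety constraints.

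Drawing a sample and then allocating within it is double sampling (Neyman, 1938). Heinrich (2024) uses pilot norm estimates for mean computation in two-level mixed norms. Branching from important prefixes goes back to Kahn and Harris (1951), and Khomich et al. (2026) study it for policy gradients.

Nested simulation with cost independent of the number of states appears in Kearns et al. (2002), Goldberg and Chen (2018) and Beck et al. (2020). Our refinement step in Lemma 3 is a form of policy iteration. Certifying safety from realized values by a martingale bound follows Garcelon et al. (2020).

### A.2 Previous Results and Probability Tools

**Dual Doob inequality** (Burkholder et al., 1972). For nonnegative $\theta_k$ and a filtration $(\mathcal F_k)$,
$$\mathbb E\Big(\sum_k\mathbb E[\theta_k\mid\mathcal F_k]\Big)^2\le4\,\mathbb E\Big(\sum_k\theta_k\Big)^2.$$

**Sample variances.** The sample variance $\hat\sigma^2$ of $k$ Gaussian observations is unbiased. It has $\mathbb E[\sigma/\hat\sigma]<2$ for $k=3$ and $\mathbb E[\sigma^2/\hat\sigma^2]=3$ for $k=4$. Also $\mathbb P(\hat\sigma\notin[\sigma/2,2\sigma])\le2e^{-ck}$ for an absolute $c>0$.

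**Square-root recursions.** Suppose $M(e)^2=v(e)^2+\bar M(e)^2$, where $\bar M(e)$ is a fixed nonnegative linear combination of the values of $M$ at the children. By induction, $M(e)$ is a seminorm of $v$ that is monotone on $v\ge0$. Moreover,

$$\frac{v^2}{2M}\le M-\bar M\le\frac{v^2}{M}.\tag{3}$$

## B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Take an oracle that uses at most $n$ episodes, and halt it just before any episode that would violate (1). It still succeeds with probability $0.9$. Let $x(e)$ be its expected number of visits to $e$ when $\mu=0$. Then (2) gives (a).

If $\mu\in\Theta$ has value above $2\varepsilon$, the laws of the data under $0$ and $\mu$ must be at total variation distance at least $0.8$.

For (c), put $\mu=d(B)^{-1/2}$ on the leaves in $B$, and $0$ elsewhere. This lies in $\Theta$ and has value $\sqrt{d(B)}>2\varepsilon$. The two laws agree until $B$ is visited, so their distance is at most $x(B)$.

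For (b), let $q=\mathbb E_\pi\min\{1,D\}$ and assume $q>0$. Let $\iota(e)$ be the increment of $\min\{1,D\}$ at $e$, and put $\mu=\iota/\sqrt q$. Then $\mu\in\Theta$ and its value is $\sqrt q$. Since $\iota\le\sigma^2d/x$, the KL divergence is

$$\sum_e\frac{x(e)\iota(e)^2}{2q\sigma^2(e)}\le\sum_e\frac{d(e)\iota(e)}{2q}=\frac12.$$

By Pinsker's inequality the distance is at most $1/2$. Hence $\sqrt q\le2\varepsilon$. ∎

### B.2 A Common Argument

We compare two priors, $+$ and $-$, under which $(\sigma,\mu^c)$ has the same law. The noisy edges are partitioned into groups. All edges of group $i$ have standard deviation $\sigma_i$ and a common mean drawn from $\mathcal N(\pm\xi_i,s_i^2)$, independently across groups. All other means are zero. Call the first $\sigma_i^2/s_i^2$ visits to group $i$ *early*.

**Lemma 4.** If $U_i$ is the number of early visits to group $i$, then $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\sum_i2\xi_i^2\sigma_i^{-2}\,\mathbb E_+U_i$.

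*Proof.* Condition on $(\sigma,\mu^c)$ and the groups. Given the past, the $k$th reward of group $i$ is Gaussian under both priors. Its variance, and the difference between its two means, depend only on $i$ and $k$. So its term in the chain rule is deterministic. The first $N$ terms sum to the divergence for a fixed sample of size $N$, which is
$$\frac{2\xi_i^2}{s_i^2+\sigma_i^2/N}\le\frac{2\xi_i^2}{\sigma_i^2}\min\{N,\sigma_i^2/s_i^2\}.\qquad∎$$

Put $\Delta=2C_0\varepsilon$. In every construction, with probability at least $0.99$, we have $\mu\in\Theta$ and $|V^\pi\mp\Delta|<\Delta/2$. In trees this follows from the law of large numbers, because the first action selects one of very many independent *copies* of a subtree. The sign of a solving algorithm's output then identifies the prior with probability at least $0.74$. By Pinsker's inequality, $\mathrm{KL}\ge1/3$.

In the next three constructions $\pi$ is uniform. The oracle spends half of its episodes on $\pi$ and sums the rewards of the noiseless edges, with variance at most $1$ per episode. In the other half it uses an unbiased estimate of the noisy edges' contribution, specified below. That estimate has noise variance $1$, and by Jensen's inequality its mean part has second moment at most $1$. Chebyshev's inequality gives $N^*(\varepsilon)\le2\lceil30/\varepsilon^2\rceil\le62/\varepsilon^2$.

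### B.3 Proof of Proposition 1

**Part 1.** In each copy, the environment moves uniformly to one of $q^2$ states. Each state has $q$ actions. One of them, chosen uniformly, has $\sigma=q$, and the rest are noiseless. The oracle picks a random copy, plays the noisy action and divides the reward by $q$.

Each copy is a group, with $\xi=q\Delta$ and $s^2=q/4$. The expected second moment is $1/4+q\Delta^2\le1/2$, and each group has at most $4q$ early visits. In $K$ episodes, we bound three kinds of early visit.

- *Discoveries of a noisy action.* At most $2K/q$ states have half of their actions tried. In any other state, a trial succeeds with probability at most $2/q$. So there are at most $4K/q$ discoveries in expectation.
- *Repeat visits in a copy with fewer than $q$ discoveries so far.* Each episode makes one with probability at most $1/q$.
- *Other early visits.* In expectation, at most $4K/q^2$ copies reach $q$ discoveries. They contribute at most $16K/q$ early visits.

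Lemma 4 gives $1/3\le42\Delta^2K/q$.

**Part 2.** Let $H=L/2$. The first action chooses $v\in\mathbb Z_H^J$. There follow $H$ reward steps, each with a single action, in states $(\ell,v)$ for $\ell=1,\dots,H$. Between consecutive reward steps, the agent increments one coordinate of $v$.

A coordinate $i^*$ is chosen uniformly. The reward at $(\ell,v)$ has variance $H$ if $v_{i^*}\equiv\ell$, and all other rewards are noiseless. The oracle draws $v$ uniformly subject to $v_{i^*}\equiv1$, always increments $i^*$, and averages its $H$ noisy rewards.

Use one group, with $\xi=\Delta\le1/H$ and $s=0$. Then $\mu\in\Theta$ and $V^\pi=\pm\Delta$. Until $i^*$ is incremented, each episode meets exactly one noisy edge, at one of $H$ positions.

Fix the algorithm's seed and the noise values. There are then at most $H^K$ such transcripts, and each increments at most $KH$ coordinates. So $i^*$ is ever incremented with probability at most $KH^{K+1}/J$. For large $J$, this is below $0.01$ for all $K\le H/\Delta^2$. Halting just before that event leaves a test with success probability at least $0.73$ and at most $K$ noisy visits. Hence $1/3\le2\Delta^2K/H$. ∎

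### B.4 Proof of Theorem 1

**Step 1 (Construction).** Let $h\le L$ be the largest integer for which $\Gamma=4h(h+1)$ satisfies $\Gamma^{2^{h-1}}\le1/(4\Delta^2)$. Then $h=\Omega(\min\{L,\log\log(1/\varepsilon)\})$.

Put $d_1=1$, $B_j=\Gamma/d_j$ and $d_{j+1}=d_j/B_j$. Since $\Gamma/d_{j+1}=(\Gamma/d_j)^2$, we have $d_h\ge4\Delta^2$.

In each copy, every edge at depth $j<h$ has $B_j$ children. Beyond depth $h$ there is a single action. Choose a uniformly random path of length $h$ in each copy, called its *spine*. The spine edge at depth $j$ forms a group, with

$$\sigma_j^2=\frac1{hd_j^2},\qquad s_j=\frac1{2h\sqrt{d_j}},\qquad\xi_j=\frac{\Delta}{hd_j}\le s_j.$$

All other edges are noiseless. The expected value is $\pm\Delta$. By Minkowski's inequality, the expected second moment is at most $(\sum_js_j\sqrt{2d_j})^2=1/2$. The oracle follows the spine of a random copy and weights its $j$th reward by $d_j$.

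**Step 2 (Early visits).** A spine edge at depth $j$ has at most $c_j=4h/d_j$ early visits, and $B_j=(h+1)c_j$. In an episode, every early visit except the deepest is followed by the next spine edge.

Consider an early visit at depth $j<h$ made before the next spine edge of that copy has been found. It finds that edge with probability at most $1/(B_j-c_j)=1/(hc_j)$. Each such discovery accounts for at most $c_j$ early visits at depth $j$ that continue along the spine. So in $K$ episodes, at most $K/h$ early visits at depth $j$ continue along the spine in expectation.

The expected total number of early visits is therefore at most $2K$. Since $\xi_j^2/\sigma_j^2=\Delta^2/h$, Lemma 4 gives $1/3\le4\Delta^2K/h$. ∎

## C. Proof of Theorem 2

Safety was shown in Section 3.1. If $m=0$, then $|V^\pi|\le1\lesssim\varepsilon$. Otherwise $m\varepsilon^2\in[10^{-3}/2,10^{-3}]$. Fix a flow $x$ from Lemma 1. We also regard $u$ as a measure on light trajectories.

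**Step 1 (Consequences of the flow).** Call $e$ *good* if $D(e)\le1$, and *bad* otherwise. Ancestors of good edges are good. Define

$$\mathcal E(e)=\frac{p(e)\,(d(e)/\varepsilon^2)^2\,\nu(e)^2}{x(e)}=\frac{n\,d(e)^2\sigma^2(e)}{\varepsilon^2x(e)}.$$

By (b), $\sum_{e\text{ good}}\mathcal E(e)\le4n$. If a set $Y$ contains at most $k$ edges of each tier on each trajectory, then (a) and a geometric sum give

$$\sum_{y\in Y}p(y)x(y)\le4k\sum_\omega p(\omega)x(\omega)\le8kn.\tag{4}$$

Induction with the Cauchy–Schwarz inequality shows that $M_W(y)^2\le x(y)\sum_{e\succeq y}W(e)^2\nu(e)^2/x(e)$ for weights $W\le d/\varepsilon^2$ that vanish on bad edges.

Fix such a $W$. Take disjoint subtrees $\mathcal C$, each within one tier, whose top edges $y_{\mathcal C}$ form a set $Y$ as above. Cauchy–Schwarz and (4) give

$$\sum_{\mathcal C}p(y_{\mathcal C})M_{W1_{\mathcal C}}(y_{\mathcal C})\le\sum_{\mathcal C}\sqrt{p(y_{\mathcal C})x(y_{\mathcal C})\,\mathcal E(\mathcal C)}\le6n\sqrt k.\tag{5}$$

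Heavy leaves are good by (b). By (a) and (c), their total price is at most $2.5n$. By (5), $\|W^{\rm H}\|\le6n$.

**Step 2 (Regular trajectories).** Let $S_j(\omega)$ be the Euclidean norm of $\nu$ on tier $j$ of $\omega$. Call a light trajectory *regular* if it is good, $x(\omega)\ge u(\omega)/10$, and $S_j(\omega)\le n2^{-j}$ for all $j$.

The first condition fails on $u$-mass at most $4$, by (b). So does the second. Otherwise a minimal set of violating leaves with mass above $4$ would have mass at most $8$ and flow below $0.8$, contradicting (c).

For the third, put $Z=x/u$, and let $X_j$ be the flow entering tier $j$. By (4), $\sum_j2^jX_j\le8n$. Considering the first edge of the tier with $Z>\theta$ gives

$$u\{\omega:Z>\theta\text{ somewhere in tier }j\}\le X_j/\theta.\tag{6}$$

A good trajectory has $\sum_\ell p(e_\ell)\nu(e_\ell)^2/Z(e_\ell)\le nD(\omega)\le n$. So $S_j>n2^{-j}$ forces $Z>n2^{-j}$ somewhere in tier $j$. By (6), this has total mass at most $8$.

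Hence all light samples are regular, except with probability at most $16m\varepsilon^2\le0.016$. Also $\sum_{\omega\text{ regular}}p(\omega)u(\omega)\le20n$.

**Step 3 (Noise scales).** Define

$$T(s)=\sum_j2^j\,u\{\omega\text{ regular}:S_j(\omega)>s\}.$$

This is nonincreasing, at most $40n$, and zero for $s\ge n$.

Each good edge advances the running sum of $\nu^2$ in its tier across an interval. Split $\mathcal E(e)$ among $k\in\mathbb Z$ in proportion to the overlap of this interval with $(4^{k-1},4^k]$. Call the totals $\mathcal E_k$, so that $\sum_k\mathcal E_k\le4n$.

Let $s=2^k$. If $S_j>s$ and $Z\le\theta$ throughout tier $j$, then the part of that tier's $\sum\nu^2/Z$ assigned to $k$ is at least $3s^2/(4\theta)$. Since $pu\nu^2/Z\le\mathcal E$, Markov's inequality and (6) give

$$T(s)\le\frac{8n}\theta+\frac{4\theta\mathcal E_k}{3s^2}.$$

Optimizing $\theta$ yields $s^2T(s)^2\le43n\mathcal E_k$. Thus $\sum_k(2^kT(2^k))^2\lesssim n^2$. By Cauchy–Schwarz, for $z\ge2$ and any positive $s_1,\dots,s_G$ with successive ratios at least $2$,

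$$\int_0^zT(s)\,ds\lesssim n\sqrt{\ln z},\qquad\sum_{g\le G}s_gT(s_g)\lesssim n\sqrt G.\tag{7}$$

Consider the *plain sketch*, which omits line 4 of the algorithm. The $u$-integral of $\|1_\omega\|$ over regular trajectories is at most $2\int_0^nT$. By (5) applied to single edges, it is also at most $6n\sqrt L$. The heavy leaves and the light samples form a cover $F$. So with probability at least $0.95$,

$$\|W\|\lesssim n\sqrt{\min\{L,\ln(2n)\}},\qquad p(F)\lesssim n.\tag{8}$$

This suffices when $\kappa=L$. In Steps 4–6, assume $\kappa<L$.

**Step 4 (Definition of line 4).** For a large constant $C_2$, put

$$k_0=\lceil C_2\ln(16nL)\rceil,\qquad z_1=k_0^2,\qquad z_{g+1}=z_g^{1+1/(2C_1)}.$$

Successive ratios are at least $2$, and only $G\lesssim\kappa$ of the $z_g$ lie below $2n$.

To *inspect* tier $j$ of a path, run its last edge in that tier $k_0$ times, at price at most $2^{j+1}k_0$. The first inspection of an edge fixes an estimate $\hat\nu(e)$ from the sample variance. Equivalently, these estimates are independent entries of a table drawn in advance.

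Let $\hat S(e)$ be the running norm of $\hat\nu$ within the tier of $e$, up to and including $e$. An edge of tier $j$ is in *zone* $g$ if

$$z_g<\hat S(e)\le\min\{z_{g+1},\,2n2^{-j}\}.$$

A *cell* is a maximal subtree of edges with the same tier and zone. Process each light sample $\omega_i$ as follows.

1. Run it four times to obtain fresh rough estimates $\tilde\nu$.
2. In each tier, the *alarm* is the first edge at which the running norm of $\tilde\nu$ exceeds $z_1$. If there is an alarm, inspect that tier of $\omega_i$.
3. For each cell of that tier met at or after the alarm, let $y$ be the first such edge. Call Lemma 3 on the path that starts at $y$, follows $u$, and stops on leaving the cell. Use weights $\hat\nu/z_g$ and $R=z_{g+1}/z_g$.
4. In $w_i$, replace the stretch of $\omega_i$ from $y$ to the end of the cell by the output of that call.

Each rollout costs one inspection. So a call has expected price at most $2^{j+1}k_0\sqrt{z_g}\le2^{j+1}z_g$. We add the last edge of each output path to the cover $F$.

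**Step 5 (Error of the sketch).** Condition on the table, so that the $w_i$ are i.i.d. Given that $\omega_i$ is light, the call points are stopping times for the trajectory and its rough estimates. By (i), each replacement preserves conditional expectations. Hence $\mathbb Ew_i=\varepsilon^2u$ and $\mathbb E\,\varepsilon^2\langle W,\mu\rangle=V^\pi$.

Let $\theta_k$ be the sum of $|\mu|$ over the $k$th replaced stretch, and $\mathcal F_k$ the history at its call point. The calls are conditionally independent. By (i), (iii) and the dual Doob inequality, their total contribution to $\langle w_i,|\mu|\rangle$ has second moment at most a constant times

$$\mathbb E\Big(\sum_k\mathbb E[\theta_k\mid\mathcal F_k]\Big)^2+\mathbb E\sum_k\theta_k^2\le5\,\mathbb E\Big(\sum_k\theta_k\Big)^2\le5.$$

The retained edges contribute second moment at most $1$. Therefore $\mathrm{Var}(\varepsilon^2\langle W,\mu\rangle)\lesssim1/m\lesssim\varepsilon^2$.

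**Step 6 (Norm and price of the sketch).** Suppose for now that every table entry is clipped to $[\nu/2,2\nu]$. Weights $w$ on one path in tier $j$ have $\|w\|\le2^{j+1}(\sum w^2\nu^2)^{1/2}$. We bound four expected contributions, each integrated against $u$ over regular trajectories.

*Retained edges.* A regular trajectory has $\hat S\le2n2^{-j}$. Its retained edges in tier $j$ therefore form an initial segment, which either precedes the alarm or has $\hat S\le z_1$.

Suppose the true norm of this segment exceeds $s>2z_1$. Then the rough norm is at most $z_1$ at the edge where the true norm first exceeds $s$. By Jensen's and Markov's inequalities, this has probability at most $3z_1^2/s^2$. The contribution is thus at most

$$2\int_0^\infty T(s)\min\{1,4z_1^2/s^2\}\,ds\le4\int_0^{2z_1}T(s)\,ds\lesssim n\sqrt\kappa.$$

*Inspections after an alarm.* An alarm has probability at most $\min\{1,S_j/z_1\}$, and the inspection costs at most $2^{j+1}z_1$. The total is at most $2\int_0^{z_1}T\lesssim n\sqrt\kappa$.

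*Prices of calls and the additive term in (ii).* A call in zone $g$ requires $S_j>z_g/2$. Its price, its addition to $p(F)$, and its additive term are each $\lesssim2^jz_g$. By (7), the total is $\lesssim\sum_gz_gT(z_g/2)\lesssim n\sqrt\kappa$.

*The main term in (ii).* Write $\hat M$ for the recursion with $\hat\nu$ in place of $\nu$. A call at $y$ in cell $\mathcal C$ contributes $\lesssim2^j\hat M_{u1_{\mathcal C}}(y)/u(y)$. This ratio is a supermartingale along the trajectory, so we may replace $y$ by the top $y_{\mathcal C}$. Regular trajectories meet only cells with good tops. It remains to bound $\sum2^j\hat M_{u1_{\mathcal C}}(y_{\mathcal C})$ over these cells.

Split each cell into good and bad edges. By (5), the good edges contribute at most $12n\sqrt G$. By the triangle inequality over trajectories, the bad edges of $\mathcal C$ contribute at most

$$2^j\cdot2n2^{-j}\cdot u\{\omega\text{ meets a bad edge in }\mathcal C\}.$$

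Since the top is good, the first bad edge of such a trajectory lies in $\mathcal C$. These events are therefore disjoint across cells, and the sum is at most $8n$.

By Step 2 and Markov's inequality, with probability at least $0.95$, the quantities $\|W\|$ and $p(F)$ and the price of building the sketch are all $\lesssim n\sqrt\kappa$.

Finally, we remove the clipping. Within this price, $\lesssim Ln\sqrt\kappa$ table entries are revealed, with a constant that grows only like $\sqrt{\ln C_2}$. Each is altered by clipping with probability at most $2e^{-ck_0}$. For large $C_2$, the clipped and actual executions therefore differ before this price is spent with probability below $0.01$.

**Step 7 (Combine everything).** In both cases, with probability at least $0.9$, the sketch has error $\lesssim\varepsilon$, and its norm, cover price and construction price are $\lesssim n\sqrt\kappa$. Lemma 2 with $t=\sqrt\kappa$ and $\lambda=1$ then has expected price $\lesssim n\kappa$ and variance $\lesssim\varepsilon^2$.

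Apply Markov's inequality to the price, the squared error and the number of episodes, allowing failure probability $0.01$ for each. This proves the theorem. ∎

## D. Proof of Theorem 3

**Step 1 (Safety).** Assume $\delta\le0.01$, and let $K$ be the budget. A run of $e$ has expected constraint value $V_0-\alpha V_0(p(e)-1)$. It therefore gives a Gaussian estimate of $p(e)$ with standard deviation at most $r$. Also $p(e)\le1+1/\alpha$.

Let $P_i$ and $\hat P_i$ be the true and estimated total prices of the first $i$ runs. By the Gaussian martingale bound and a union bound, with probability at least $1-\delta$,

$$|\hat P_i-P_i|\le\beta_i:=r\sqrt{2i\ln(2K/\delta)}\qquad\text{for all }i\le K.$$

Before run $i+1$, play $\pi_0$ until at least $\hat P_i+\beta_i+1/\alpha$ episodes have elapsed. On the displayed event, (2) holds. Since $i\le P_i$, the first $i$ runs take $\lesssim P_i+r^2\ln(2K/\delta)+1/\alpha$ episodes.

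**Step 2 (Learning prices).** Build the plain sketch, which does not use prices and satisfies (8). Put $\lambda=\max\{1,r^{4/5}\}$. We can estimate any one price to within $\lambda$, with failure probability $1/(100K)$, using $O(1+(r/\lambda)^2\ln K)$ runs.

Fix a leaf in $F$. For each $j=0,\dots,\lceil\log_2(1+1/\alpha)\rceil$, binary search finds a depth $\ell_j$ whose estimated price is at most $2^{j+1}\lambda$, while that of depth $\ell_j+1$ is larger. Here depths $0$ and $L+1$ have estimates $0$ and $\infty$. When the estimates are accurate, the last $\ell_j$ equals $L$.

Set $\hat p(e_\ell)=2^{j+2}\lambda$ for the least $j$ with $\ell\le\ell_j$. Since prices are monotone, $p(e_\ell)\le(2^{j+1}+1)\lambda$, and $p(e_\ell)>(2^j-1)\lambda$ if $j\ge1$. Hence $p\le\hat p\le8\lambda p$. These searches have total price $\widetilde O(n(1+r^2/\lambda^2))$.

Lemma 2 with $t=\sqrt{\lambda\ln(2n)}$ gives variance $O(\varepsilon^2)$ at expected price $O(\sqrt\lambda\,n\ln(2n))$. Markov's inequality and Step 1 now prove part 1.

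**Step 3 (A hard bandit).** Let $q=\lfloor(8\alpha^2)^{-1/5}\rfloor$ and $\gamma=\alpha q^2$, so that $4q\gamma^2\le1/2$. The baseline has constraint mean $1$. The target is uniform over very many other arms, each with reward variance $q$.

Independently, each of these arms is *costly* with probability $1/q$. A costly arm has constraint mean $1-\gamma$ and price $1+q^2$. The others have constraint mean $1$ and price $1$. The family consists of the instances in which at most a fraction $2/q$ of the arms is costly.

The oracle draws $\lceil80/\varepsilon^2\rceil$ arms. It pulls each costly one once and each other one $q$ times, then averages the sample means. Each draw has variance at most $4$ and expected price at most $5q$. Hence $N^*(\varepsilon)\lesssim q/\varepsilon^2$.

Make each arm a group, with $\xi=\Delta$ and $s^2=1/4$, so that its first $4q$ pulls are early. Let $U$ be the expected number of early pulls under $\mathbb P_+$. Lemma 4 gives $U\gtrsim q/\Delta^2$.

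**Step 4 (Early pulls cannot avoid costly arms).** For each arm, let $\Sigma$ be the running sum of its constraint noise. Freeze it after $4q$ pulls or when $|\Sigma|>1/\gamma$. By optional stopping, the final values satisfy $\sum_{\rm arms}\mathbb E\Sigma^2\le U$. So at most $\gamma^2U$ arms cross $1/\gamma$ in expectation, and at most $4q\gamma^2U\le U/2$ early pulls follow a crossing.

Before any other early pull, the log-likelihood ratio in favor of the arm being costly is at least $-\gamma|\Sigma|-2q\gamma^2\ge-2$. Its posterior probability of being costly is then at least $e^{-2}/q$. Hence the expected number of costly pulls is $\gtrsim U/q$, and

$$\mathbb E\sum_{\rm pulls}(p-1)\gtrsim qU.$$

With enough arms, the prior leaves the family or $\Theta$ with probability at most $\alpha$. By (2), the left side is at most $K+2\alpha q^2K\le3K$. Thus $K\gtrsim q^2/\Delta^2$. Since $q$ is of order $r^{2/5}$, part 2 follows. ∎

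## E. Support Lemmas

### E.1 Proof of Lemma 2

Run each member of $F$ three times. For each edge in the support of $W$, compute $\hat\sigma^2$ from three rewards, and put $\hat\nu^2=\varepsilon^2n\hat\sigma^2/\hat p$. Define

$$\hat Q(e)^2=W(e)^2\hat\nu(e)^2+\Big(\sum_f\hat Q(f)\Big)^2,$$

where $f$ now ranges over all children. Define $Q$ likewise from $\nu$. Then $Q\ge M_W$, so telescoping (3) within tiers gives

$$\sum_e\frac{p(e)W(e)^2\nu(e)^2}{Q(e)}\le4\|W\|.\tag{9}$$

Let $N(e)=\lfloor t\hat Q(e)\rfloor$, which is at least $\sum_fN(f)$. Run each edge $N(e)-\sum_fN(f)$ times, and each member of $F$ once more. Every edge in the support receives at least $\max\{1,t\hat Q(e)\}$ fresh rewards. With $\hat\mu(e)$ their average, $\varepsilon^2\langle W,\hat\mu\rangle$ is unbiased.

**Price.** Minkowski's inequality and induction give $\mathbb E\hat Q^2\le Q^2$. Sum by parts along the tree and use that prices are nondecreasing. The expected price beyond $4p(F)$ is then at most $t\sum_ep(e)(Q(e)-\sum_fQ(f))$. By (3) and (9), this is at most $4t\|W\|$.

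**Variance.** Since $Q(e)$ is a monotone seminorm of $\nu$, a supporting linear functional gives

$$\hat Q(e)\ge Q(e)\sum_{f\succeq e}c_f\,\hat\nu(f)/\nu(f)$$

for some deterministic probability vector $c$. Jensen's inequality yields $\mathbb E[1/\hat Q(e)]\le2\sqrt\lambda/Q(e)$. The variance is at most

$$\frac{\varepsilon^2}{tn}\sum_ep(e)W(e)^2\nu(e)^2\,\mathbb E[1/\hat Q(e)],$$

and (9) finishes the proof. ∎

### E.2 Proof of Lemma 3

Write $\bar M(y)=\mathbb E[M(\text{next node})\mid y]$. Along the path, $M$ is a supermartingale. Summing (3) over the path from $y$ gives

$$M(y)\le\mathbb E_y\sum\nu^2/M\le2M(y).\tag{10}$$

**Step 1 (Removing the depth).** Cut the path into blocks, closing a block as soon as its sum of $\nu^2$ reaches $1$. Treat each block, with its history, as a node whose weight is its Euclidean norm.

Suppose we arrive at an original node $y$ with sum $b<1$ pending. We claim that the expected new value of the current block is at most

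$$\sqrt{(M(y)+1)^2-1+b}.$$

This holds after stopping, where $M=0$, and the bound is concave in $M$. Whether or not $y$ closes the block, backward induction bounds the value by $\sqrt{(\bar M+1)^2-1+b+\nu^2}$. The claim follows because $(\bar M+1)^2+\nu^2\le(M+1)^2$.

Give weight $1$ to a new root and to the final, possibly empty, block. The root value is now at most $M(o)+3$. Output weights for blocks can be copied to their original nodes, which preserves (i)–(iii). After doubling $R$, we may therefore assume that all weights are at least $1$. Then $1\le M\le R$, and paths have at most $R^2$ nodes.

**Step 2 (A crude estimator).** A *$\lambda$-estimator* takes a node $y$ and returns a number in $[M(y)/\lambda,\lambda M(y)]$ with probability at least $3/4$. We clip outputs to $[\nu(y),R]$. The median of $O(\log R)$ repetitions reduces the failure probability to any fixed power of $1/R$.

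Let $S_y$ be the norm of the weights from $y$ onward. The maximal inequality and (10) give

$$\mathbb P(S_y>s)\le\mathbb P(\max M>s)+\mathbb P\Big(\sum\nu^2/M>s\Big)\le3M(y)/s.$$

With Jensen's inequality, this shows $M(y)\le\mathbb ES_y\le(1+3\ln R)M(y)$. Averaging $O(R)$ rollouts thus gives a $\Lambda$-estimator, with $\Lambda=16+6\ln R$.

**Step 3 (Refinement).** Suppose the nodes carry independent numbers $v\in[M/\lambda,\lambda M]$ with $v\ge\nu$. Follow the path from $y$, and halt at each node with probability $q=\nu^2/v^2$. Let $X$ be the value of $v$ at the halt, or $0$ if there is none. Then

$$M(y)/(2\lambda)\le\mathbb EX\le M(y).\tag{11}$$

Both bounds follow by backward induction. For the upper bound,
$$qv+(1-q)\bar M\le\sqrt q\,\nu+\sqrt{1-q}\,\bar M\le M.$$
For the lower bound, (3) gives
$$M-(1-q)\bar M\le qM+\nu^2/M=q(M+v^2/M)\le2\lambda qv.$$

**Step 4 (Refining with few nested calls).** We turn a $\lambda$-estimator, with $16\le\lambda\le\Lambda$, into a $4\sqrt\lambda$-estimator. We will make $R^{O(1)}$ subcalls. After taking medians, they all agree with versions clipped to their promised ranges, except with probability $0.01$. We analyze the clipped versions.

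Obtain $v$ from the $\lambda$-estimator. Let $\underline v$ be a crude estimate divided by $\Lambda^2$. Then

$$M/\Lambda^3\le\underline v\le M,\qquad\underline v\le v\le\Lambda^4\underline v.$$

In one *trial*, draw a rollout, and at each node draw $\underline v$ and a uniform $U\in[0,1]$. The node is a *candidate* if $U\le\nu^2/\underline v^2$. The halt is the first node with $U\le\nu^2/v^2$, so it is a candidate.

Given the path, the estimates and the candidate set, each candidate passes the halting test independently with probability at least $\Lambda^{-8}$. The $k$th candidate $y_k$ occurs at a stopping time, so $\mathbb EM(y_k)\le M(y)$. With $H=\lceil\Lambda^{10}\rceil$, candidates after the $H$th contribute at most $\Lambda^9e^{-\Lambda^2}M(y)\le M(y)/(4\lambda)$ to $\mathbb EX$.

Flag each of the first $H$ candidates with probability $\underline v/R$. Compute $v$ at these candidates only if at least one is flagged. If the halt is flagged, record its value of $Rv/\underline v$. Otherwise record $0$.

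The record is at most $R\Lambda^4$. By (11), its mean lies in $[M(y)/(4\lambda),M(y)]$. A trial computes at most $H^2M(y)/R$ values of $v$ in expectation.

Average $\lceil CR\Lambda^5/\underline v(y)\rceil$ trials, with $C$ large and a fresh $\underline v(y)$. By Chebyshev's inequality, the average lies in $[M(y)/(8\lambda),2M(y)]$ with probability at least $0.99$. Multiplying it by $2\sqrt\lambda$ gives the required accuracy. The expected number of values of $v$ computed is $\Lambda^{O(1)}$, and we abort if it exceeds $100$ times this bound.

One refinement thus multiplies the rollout count by $\Lambda^{O(1)}$ and adds $R^{O(1)}$. It also replaces $\lambda/16$ by its square root. After $O(\log\log\Lambda)$ refinements we have a $32$-estimator, at cost

$$\Lambda^{O(\log\log\Lambda)}R^{O(1)}=R^{O(1)}.$$

**Step 5 (Exactly unbiased weights).** Let $\hat M$ be this estimator with failure probability reduced to $1/(2R)$. Since $1\le\hat M\le R$, the expectations $\mathbb E\hat M$ and $\mathbb E[1/\hat M]$ are within constant factors of $M$ and $1/M$. For a path, use fresh estimates to form

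$$\varphi=\hat M(o)+\sum_{y\in\text{path}}\frac{\nu(y)^2}{\hat M(y)}\in[1,2R^2].$$

Let $\Phi(y)=\mathbb E[\varphi\mid\text{the path visits }y]$. By (10),

$$\Phi(o)\lesssim M(o),\qquad\Phi(y)\gtrsim M(o)+M(y).$$

An *attempt from $y$* completes the path by a rollout and accepts it with probability $\varphi/(2R^2)$. Output the first accepted path from the root. It visits $y$ with probability $P(y)\Phi(y)/\Phi(o)$, where $P(y)$ is the original visit probability.

For each $y$ on this path, let $N_y$ be the number of fresh attempts from $y$ up to the first acceptance. Let $\bar\varphi$ be the average of $\lceil2R^2\rceil$ fresh values of $\varphi$ from the root. Put $w(y)=\bar\varphi N_y/(2R^2)$. All of this takes $R^{O(1)}$ expected rollouts.

Given the output path, $N_y$ is geometric and independent of $\bar\varphi$. So $w(y)$ has mean $\Phi(o)/\Phi(y)$ and second moment at most four times the square of that mean. The value of the mean gives (i). For (ii), use Jensen's inequality and

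$$\mathbb E\sum_yw(y)^2\nu(y)^2\le4\Phi(o)\sum_y\frac{P(y)\nu(y)^2}{\Phi(y)}\lesssim M(o)^2,$$

which follows from (10). Finally, for $y\preceq y'$, Cauchy–Schwarz gives

$$\mathbb E[w(y)w(y')]\le4P(y')\Phi(o)/\Phi(y)\lesssim P(y').$$

The product vanishes for nodes that are not on a common path. Expanding the square proves (iii). ∎
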